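# STOCHASTIC PROGRAMMING WITH INDIVISIBILITIES: WHEN NON-ANTICIPATIVITY HAS A PRICE

Claude

*Autonomous unpublished manuscript*

We determine the classes of costs for which the Rockafellar–Wets price of non-anticipativity exists, whatever the probability distribution, when the first decision ranges over $Z^n\times R^d$. Costs are finite, lower semicontinuous and affinely minorized. A class must be stable under translations and the addition of affine functions, and must contain zero and a superlinear cost. Prices always exist exactly when, after one shear, each cost is the sum of a convex function of the continuous variables and a function of the integer variables that is convex and piecewise affine on one regular periodic tiling. For $n\le 3$ there is, up to equivalence, a single maximal class. For $n=4$ there are four, by a published enumeration of triangulations and a new construction. The construction gives regular periodic triangulations that are not Delaunay for every $n\ge4$, and answers two questions of Dutour Sikirić and Garber.

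## 1. Introduction

We study Kuhn–Tucker conditions for a two-stage stochastic program whose first decision is partly indivisible: choose $z=(x,y)$ in $G=Z^n\times R^d$ so as to minimize

$$f_0(z)+\int_S q(s,z)\,\sigma(ds). \tag{1}$$

The states $s$ form a probability space $(S,\Sigma,\sigma)$, and $q(s,z)$ is the least cost of recourse in state $s$. All costs are finite, and $q(\cdot,z)$ is summable for each $z$. We put $N=n+d$. The following conditions are plainly sufficient for $\bar z\in G$ to be optimal.

*Kuhn–Tucker conditions.* *There is a summable function $\rho:S\to R^N$ such that*

(c) *$\bar z$ minimizes $f_0(z)+z\cdot\int\rho(s)\sigma(ds)$ over $G$;*

(d) *for almost all $s$, $\bar z$ minimizes $q(s,z)-z\cdot\rho(s)$ over $G$.*

These correspond to conditions (c) and (d) of Rockafellar–Wets (1975), with the recourse decision minimized out. That paper proves them necessary when $n=0$ and the costs are convex. It interprets $\rho(s)$ as a price at which no revision of $\bar z$ is worth making once $s$ is known. With integer variables such a price may fail to exist, even for convex quadratic costs. We ask what must take the place of convexity: *what are the largest classes of costs for which the price exists under every distribution?*

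A random initial stock translates a cost function, and a random unit cost adds a linear term to it. Accordingly, a *class* will mean a set $\mathscr F$ of finite lower semicontinuous functions on $G$ such that

(i) $0\in\mathscr F$, and $\mathscr F$ is stable under translation by elements of $G$ and under addition of affine functions;

(ii) each member has an affine minorant, and some member $e$ is *superlinear*, that is, $e(z)/|z|\to+\infty$ as $|z|\to\infty$.

Assumption (ii) ensures that enough problems have optimal solutions. The class is *priced* if (c) and (d) can be satisfied at every optimal solution of every problem (1) with $f_0\in\mathscr F$ and $q(s,\cdot)\in\mathscr F$ for all $s$.

Theorem 1 shows that a class is priced if and only if all its members have the form

$$f(x,y)=g(x)+h(y-Ax), \tag{2}$$

where $h$ is convex and $g$ extends to a convex function that is affine on the cells of a regular periodic tiling $T$, as defined in section 2. The matrix $A$ and the tiling $T$ are common to the whole class. Thus for $n=0$ convexity is necessary as well as sufficient. For $1\le n\le3$, the functions $g$ must be $L^\natural$-convex in a suitable basis of $Z^n$.

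Every Delaunay triangulation of the lattice, in the sense of Voronoi (1908), gives a maximal priced class. These triangulations are the ones generated by quadratic costs, and one might expect them to be the whole answer. Theorem 2 shows that they are not, for any $n\ge4$. For $n=4$ there is exactly one more class up to equivalence. Section 5 realizes it by a $3\times3$ transportation problem with unequal penalties for excess and shortfall.

It is known that relaxing non-anticipativity in an integer program amounts to convexifying each scenario separately [Carøe–Schultz (1999)]. The resulting gap can be closed by nonlinear prices [Cifuentes–Dey–Xu (2024), Zhang–Jiang (2026)], whereas our prices remain linear. The sufficiency of $L^\natural$-convexity follows from discrete convex analysis [Murota (2003)]. On a single polytope, additivity of polyhedral convex envelopes is tied to a common triangulation [Meyer–Floudas (2005), Tardella (2008)], and this idea underlies step 3 of the proof of Theorem 1. For indivisible *private* goods, the corresponding question is answered by unimodularity [Danilov–Koshevoy–Murota (2001), Baldwin–Klemperer (2019)]. Unimodular systems also yield families of lattice polyhedra that are stable under intersection [Danilov–Koshevoy (2004)]; these correspond to those of our tilings that are cut out by hyperplanes.

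Periodic triangulations were enumerated for $n\le4$ by Dutour Sikirić–Garber (2020), and our counts rest on their enumeration. They ask whether every regular periodic triangulation is Delaunay. They also ask whether the four-dimensional 'red-triangular' example of Alexeev (2002) is regular, having verified this on a finite piece. Theorem 2 and Corollary D answer the first question in the negative and the second in the affirmative.

## 2. The envelopes and their tilings

A *lottery* is a probability measure on $G$ with finite support. If $f:G\to R$ has an affine minorant, its convex envelope

$$\hat f(w)=\inf\Big\{\int f\,d\mu \;\Big|\; \mu \text{ is a lottery with mean } w\Big\} \tag{3}$$

is finite and convex on $R^N$. A lottery attaining the infimum is called *optimal for $f$*. One exists for every $w$ when $f$ is lower semicontinuous and superlinear [Rockafellar–Wets (1998, Corollary 3.47)].

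A *tiling* is a locally finite, face-to-face subdivision of $R^n$ into polytopes, called cells, with vertices in $Z^n$. It is *periodic* if it is invariant under translation by $Z^n$. In that case every lattice point is a vertex, so the only lattice points of a cell are its vertices. A superlinear function $g$ on $Z^n$ determines a tiling $T(g)$ with cells

$$\operatorname{conv}\ \operatorname*{argmin}_{x\in Z^n}\{g(x)-p\cdot x\},\qquad p\in R^n .$$

Its $n$-dimensional cells are the maximal $n$-dimensional convex sets on which $\hat g$ is affine. Such tilings are called *regular*. If $Q$ is a positive definite quadratic form, $T(Q)$ is a *Delaunay tiling*. It is periodic and invariant under $x\mapsto-x$.

Let $K(T)$ consist of the restrictions to $Z^n$ of the convex functions that are affine on every cell of $T$. For a real $d\times n$ matrix $A$, let $K(T,A)$ consist of the functions (2) with $g\in K(T)$ and $h$ finite and convex on $R^d$. If $T=T(g)$ is periodic, then $K(T,A)$ is a class, with superlinear member $g(x)+|y-Ax|^2$.

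Two elementary facts will be used repeatedly. A sum of convex functions is affine on a convex set only if each summand is. A convex function that is affine on each of a family of lattice polytopes covering $R^n$ is the envelope of its restriction to $Z^n$.

Given a class $\mathscr F$, define for $f\in\mathscr F$ and $w\in R^N$

$$B_f(w)=\{z\in G\mid f(z)=\hat f(w)+p\cdot(z-w)\ \text{ for all } p\in\partial\hat f(w)\},\qquad B(w)=\bigcap_{f\in\mathscr F}B_f(w). \tag{4}$$

The affine functions in (4) minorize $f$. Hence $B_f(w)$ is closed, and a lottery with mean $w$ is optimal for $f$ if and only if it is carried by $B_f(w)$. The set $B_e(w)$ is compact. By (i),

$$B(w+z)=B(w)+z\quad\text{for all } z\in G. \tag{5}$$

Call a problem (1) *elementary* if it has finitely many equally likely states, $f_0$ is linear, and each $q(s,\cdot)$ belongs to $\mathscr F$.

**Proposition 1.** *Suppose that the Kuhn–Tucker conditions hold at all optimal solutions of elementary problems. Then for each $w\in R^N$ there is one lottery with mean $w$ that is optimal for every $f\in\mathscr F$. Moreover, $f=\hat f$ on $G$ for every $f\in\mathscr F$.*

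*Proof.* Take $f_1=e,f_2,\dots,f_k$ in $\mathscr F$, and let $\varphi$ be their average. It is lower semicontinuous and superlinear. Choose a lottery $\mu$ with mean $w$ that is optimal for $\varphi$, and choose $p\in\partial\hat\varphi(w)$. Every atom of $\mu$ solves the elementary problem with first-stage cost $-p\cdot z$ and recourse costs $f_i$.

Let $\rho_1,\dots,\rho_k$ be prices for one of these atoms. A linear function with a minimum on $G$ vanishes, so (c) says that the $\rho_i$ have average $p$. By (d), the functions $f_i(z)-\rho_i\cdot z$ have a common minimizer. Every minimizer of their average therefore minimizes each of them. This applies to all atoms of $\mu$, so $\mu$ is optimal for each $f_i$. Thus

$$w\in\operatorname{conv}\bigcap_{i\le k}B_{f_i}(w).$$

By Carathéodory's theorem, the representations of $w$ by $N+1$ weights and $N+1$ points of this intersection form a non-empty compact set. As the list $f_2,\dots,f_k$ varies, these compact sets have the finite intersection property. A common element is a lottery carried by $B(w)$, as required.

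The function $p\mapsto\max_{z\in G}\{p\cdot z-e(z)\}$ is finite and convex, hence differentiable at some $p$. There the maximizer $z_0$ is unique, since each maximizer is a subgradient. We have $\hat e(z_0)=e(z_0)$ and $p\in\partial\hat e(z_0)$, so $B_e(z_0)\subset\{z_0\}$. It follows that $B(z_0)=\{z_0\}$. By (5), $B(z)=\{z\}$ for all $z\in G$, which gives $f(z)=\hat f(z)$. ∎

## 3. The Kuhn–Tucker conditions

**Theorem 1.** *For a class $\mathscr F$ the following are equivalent.*

(I) *$\mathscr F$ is priced.*

(II) *The Kuhn–Tucker conditions hold at all optimal solutions of elementary problems.*

(III) *$\mathscr F\subset K(T,A)$ for some regular periodic tiling $T$ and some matrix $A$.*

*Proof.* Clearly (I) implies (II).

Assume (III). Given $w=(x,y)\in R^N$, write $x=\sum\lambda_jx_j$ as a convex combination of the vertices of the smallest cell containing it. Let $\mu_w$ give mass $\lambda_j$ to $(x_j,\,y+A(x_j-x))$. For every $f$ of the form (2), the convex extension $F(x,y)=\hat g(x)+h(y-Ax)$ satisfies

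$$F(w)=\int f\,d\mu_w. \tag{6}$$

Let $F_0$ and $F(s,\cdot)$ be these extensions of $f_0$ and $q(s,\cdot)$. By (6), $F(\cdot,w)$ is summable, and $F_0(w)+\int F(s,w)\sigma(ds)$ is an average of values of (1). An optimal solution $\bar z$ of (1) therefore minimizes this function over all of $R^N$.

We now apply the theorem of Rockafellar–Wets (1975, section 3), with no inequality constraints and a trivial recourse variable. It states that for finite convex $F_0$ and $F(s,\cdot)$, with $F(\cdot,w)$ summable, every minimizer admits a summable $\rho$ for which (c) and (d) hold over $R^N$. Restriction to $G$ gives (I).

It remains to derive (III) from (II). We do this in three steps, using Proposition 1 throughout.

*Step 1.* Let $\Gamma$ be the set of $(v,u)\in G$ such that

$$f(x+v,y+u)-f(x,y)\quad\text{is independent of } y, \tag{7}$$

for every $f\in\mathscr F$ and $x\in Z^n$. This is a subgroup of $G$. We claim that each $B(w)$ lies in a single coset of $\Gamma$.

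Suppose that $z$ and $z+(v,u)$ belong to $B(w)$, and let $(x,y)\in G$. By (5), the points $(x,y)$ and $(x+v,y+u)$ lie in a common set $B(w')$. Hence one affine minorant of $f$ touches $f$ at both points. The functions $f(x,\cdot)$ and $f(x+v,\cdot+u)$ are convex, because $f=\hat f$ on $G$, and we have just shown that they have a common subgradient at every $y$. Their difference is locally Lipschitz, with gradient zero almost everywhere. It is therefore constant, which proves the claim.

*Step 2.* Let $\Gamma_0$ be the projection of $\Gamma$ on $Z^n$. By step 1, the integer parts of the points of $B(w)$ determine one element $\kappa(w)$ of $Z^n/\Gamma_0$. We show that $\kappa$ is locally constant. Given $w_k\to w$, it is enough to find a subsequence on which $\kappa(w_k)=\kappa(w)$.

Choose lotteries $\mu_k$ on $B(w_k)$ with mean $w_k$ and at most $N+1$ atoms. The atoms are bounded, by (4) for $f=e$, since $e$ is superlinear and $\partial\hat e$ is locally bounded. Along a subsequence the weights and atoms converge, giving a lottery $\mu$ with mean $w$. Each $f\in\mathscr F$ is lower semicontinuous and bounded below on bounded sets, so

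$$\int f\,d\mu\le\liminf\int f\,d\mu_k=\lim\hat f(w_k)=\hat f(w).$$

Thus $\mu$ is carried by $B(w)$. An atom of $\mu$ is a limit of points of $B(w_k)$, and these eventually have the same integer part as the atom. Hence $\kappa(w_k)=\kappa(w)$ eventually.

Since $R^N$ is connected, $\kappa$ is constant. As $B(z)=\{z\}$ on $G$, this means that $\Gamma_0=Z^n$.

If $(0,u)\in\Gamma$, then $e(0,ku)$ is affine in the integer $k$, and superlinearity forces $u=0$. So $\Gamma$ is the graph of a homomorphism $v\mapsto Av$ from $Z^n$ to $R^d$. Now (7) gives (2), with

$$g(x)=g_f(x):=f(x,Ax),\qquad h(y)=f(0,y)-f(0,0),$$

and $h$ is convex.

*Step 3.* The family $\mathscr G=\{g_f\mid f\in\mathscr F\}$ is stable under lattice translations and addition of constants, and $g_e$ is superlinear. Let $x\in R^n$ and $w=(x,Ax)$. The linear map $(x',y')\mapsto y'-Ax'$ is constant on $B(w)$ by step 1. It vanishes at $w\in\operatorname{conv}B(w)$, so $B(w)\subset\Gamma$.

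Every lottery on $Z^n$ with mean $x$ lifts to one on $\Gamma$ with mean $w$. The lottery of Proposition 1 therefore projects to a lottery that is optimal for all members of $\mathscr G$. Consequently the envelope of a finite sum of members of $\mathscr G$ is the sum of their envelopes, and $g=\hat g$ on $Z^n$ for $g\in\mathscr G$.

Call a convex set *flat* if every $\hat g$, $g\in\mathscr G$, is affine on it. Lattice translates of flat sets are flat. Let $U$ be the union of the $n$-dimensional cells of $T(g_e)$ that meet $[0,1]^n$. If $\varphi$ is a finite sum of members of $\mathscr G$, one of which is $g_e$, then $T(\varphi)$ refines $T(g_e)$. It has at most $n!\operatorname{vol}U$ cells of dimension $n$ in $U$.

Choose $\varphi$ to make this number as large as possible, and add a constant so that $\varphi\ge0$. Each of these cells $C$ is flat, since otherwise a further summand would subdivide it. Put

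$$\Phi(x)=\sum_{v\in Z^n}\varepsilon_v\,\hat\varphi(x-v), \tag{8}$$

where the $\varepsilon_v>0$ satisfy $\sum_v\varepsilon_v\max_{|x|\le|v|}\hat\varphi(x-v)<\infty$. Then $\Phi$ is finite and convex, and it is affine on every flat set. Its restriction $\Phi_0$ to $Z^n$ is superlinear.

Each $C+v$ is a maximal convex set on which $\Phi$ is affine, because it is flat and is maximal for the summand $\hat\varphi(\cdot-v)$. These lattice polytopes cover $R^n$. Hence $\Phi=\hat\Phi_0$, and the sets $C+v$ are exactly the $n$-dimensional cells of $T=T(\Phi_0)$. This tiling is regular and periodic, and its cells are flat. Therefore $\mathscr G\subset K(T)$, and (III) holds. ∎

The proof that (III) implies (I) also allows a constraint $x\in C$, imposed in (1) and in (c), where $C$ is a convex union of cells. Indeed $\mu_w$ respects this constraint, and the theorem of Rockafellar and Wets admits a closed convex first-stage set.

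Call two classes *equivalent* if a linear bijection of $R^N$ that maps $G$ onto itself carries one to the other.

**Corollary A.** *Every priced class lies in a maximal one. The maximal priced classes are the $K(T,A)$ for which $T$ is regular, periodic, and has no proper regular periodic refinement. Two of them are equivalent if and only if their tilings are equivalent under $GL_n(Z)$.*

*Proof.* Suppose that $K(T,A)\subset K(T',A')$. The member $|y-Ax|^2$ shows that $A=A'$. A member $g(x)$ with $T=T(g)$ then shows that $T'$ refines $T$. Conversely, these two properties imply the inclusion. A periodic tiling has finitely many cells modulo translation, and so has only finitely many periodic refinements. With Theorem 1, this proves the first two assertions.

The linear bijections preserving $G$ are the maps $(x,y)\mapsto(Wx,Hx+Jy)$, with $W\in GL_n(Z)$, $J$ invertible and $H$ arbitrary. Such a map replaces $T$ by $WT$, and $H$ can be chosen to produce any new matrix $A$. ∎

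The hyperplanes $x_i\in Z$ and $x_i-x_j\in Z$ cut out the *standard triangulation*, which is the Delaunay tiling of $\sum x_i^2+\sum_{i<j}(x_i-x_j)^2$. For this tiling, $K(T)$ is the set of finite $L^\natural$-convex functions [Murota (2003, chapter 7)].

**Corollary B.** *For $n=0$, a class is priced if and only if all its members are convex. For $1\le n\le3$, the only maximal priced class up to equivalence consists of the functions $g(x)+h(y)$ with $g$ finite and $L^\natural$-convex and $h$ finite and convex.*

*Proof.* The first statement is Theorem 1. Every periodic tiling is refined by a periodic triangulation, and for $n\le3$ every periodic triangulation is equivalent to the standard one [Dutour Sikirić–Garber (2020, Lemma 2.8 and section 4)]. The second statement follows from Corollary A. ∎

Within a priced class the conditions have a finite local form. We state it for purely integer decisions.

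**Corollary C.** *Let $d=0$, let $T$ be periodic, and let $f_0$ and all $q(s,\cdot)$ belong to $K(T)$. The set $V$ of vectors $v$ for which $[0,v]$ is an edge of $T$ has at most $2(2^n-1)$ elements. Conditions (c) and (d) are equivalent to the inequalities*

$$f_0(\bar z+v)-f_0(\bar z)\ge-v\cdot\int\rho\,d\sigma,\qquad q(s,\bar z+v)-q(s,\bar z)\ge v\cdot\rho(s)\ \text{ a.s.},\qquad v\in V.$$

*Proof.* The tangent cone of a cell at $\bar z$ is generated by its edges there. A convex function affine on the cells thus has a minimum at $\bar z$ exactly when it does not decrease along any edge at $\bar z$.

The bound is Minkowski's parity argument. No $v\in V$ lies in $2Z^n$. If $v,v'\in V$ are congruent modulo $2Z^n$, the edges $[0,v]$ and $[0,v']+(v-v')/2$ have the same midpoint. They coincide, and so $v'=\pm v$. ∎

## 4. The classes beyond Voronoi's

A *circuit* is a minimal affinely dependent set $X\subset Z^n$. It has non-zero coefficients $c_x$, unique up to a common factor, with $\sum c_x=0$ and $\sum c_xx=0$. We carry these coefficients along when $X$ is translated or reflected. For a function $u$ and a linear form $\ell$, write

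$$D_Xu=\sum_{x\in X}c_xu(x),\qquad a_X(\ell)=D_X(\ell^2),\qquad b_X(\ell)=D_X(\ell^3). \tag{9}$$

The quadratic form $a_X$ is unchanged when $X$ is translated or replaced by $-X$. Where $a_X(\ell)=0$, the number $b_X(\ell)$ is unchanged by translation and changes sign under reflection.

The restrictions to $X$ of affine functions are the vectors $t\in R^X$ with $\sum c_xt_x=0$. They form the orthogonal complement of the isotropic vector $(1,\dots,1)$ for the non-degenerate form $\sum c_xt_xt'_x$. It follows that the radical of $a_X$ consists of the forms $\ell$ that are constant on $X$. If $k_+$ coefficients are positive and $k_-$ are negative, then $a_X$ has signature $(k_+-1,k_--1)$ and rank $|X|-2$.

The *circuits of a tiling* are those contained in the vertex set of a cell. They have $k_+,k_-\ge2$. A *wall* is a Delaunay tiling that is not a triangulation and whose circuits all have proportional forms $a_X$. Its *rank* is the rank of these forms. Walls are the tilings at which Voronoi's theory passes from one Delaunay triangulation to an adjacent one.

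**Proposition 2.** *Given a positive definite form $Q$ and $L>0$, there is $M_0$ such that the following holds for all $M\ge M_0$. Let $r:R^n\to R$ have an $L$-Lipschitz gradient, with $D_Xr\ne0$ for every circuit $X$ of $T(Q)$. Then $T=T(MQ+r)$ is a triangulation refining $T(Q)$. A set $E$ of $n+1$ affinely independent vertices of a cell $C$ of $T(Q)$ spans a simplex of $T$ if and only if*

$$D_Xr/c_x>0\quad\text{for every vertex } x\notin E \text{ of } C, \tag{10}$$

*where $X$ is the circuit in $E\cup\{x\}$. If $r'$ also has an $L$-Lipschitz gradient, and $(D_Xr)(D_Xr')\ge0$ for all circuits of $T(Q)$, then $MQ+r'\in K(T)$.*

*Proof.* Write $u_E$ for the affine function that agrees with $u$ on $E$, and fix $x_0\in E$. The polynomial $Q-Q_E$ has a positive definite leading part and is positive on $Z^n\setminus C$. It is therefore at least $\delta|x-x_0|^2$ on that set, for some $\delta>0$.

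Subtracting from $r$ its tangent at $x_0$ does not change $r-r_E$, and makes $|r(x)|\le L|x-x_0|^2/2$. Hence $|r-r_E|\le\gamma|x-x_0|^2$ on $Z^n$, with $\gamma$ depending only on $L$ and $E-x_0$. There are finitely many triples $(C,E,x_0)$ modulo translation, so $\delta$ and $\gamma$ can be chosen uniformly. Take $M_0>\gamma/\delta$. Then $f=MQ+r$ is superlinear, and $f>f_E$ on $Z^n\setminus C$.

At a vertex $x\notin E$ of $C$ we have

$$f(x)-f_E(x)=r(x)-r_E(x)=D_Xr/c_x .$$

Thus (10) says precisely that $f>f_E$ on $Z^n\setminus E$, that is, that $\operatorname{conv}E$ is a cell of $T$. These simplices cover $C$. Indeed, if the vertices of $C$ are lifted to the heights $r$, the lower facets of their convex hull are simplices, because no $D_Xr$ vanishes, and their projections satisfy (10).

For $f'=MQ+r'$ and each such $E$, the same estimates give $f'\ge f'_E$ on $Z^n$. So the envelope of $f'$ equals $f'_E$ on $\operatorname{conv}E$. Every lattice point lies in some such $E$, and hence $f'\in K(T)$. ∎

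The idea of the next proof is to subdivide a wall by a cubic. A cubic cannot be added to $MQ$ without destroying convexity far from the origin. We therefore imitate it by a function with bounded second derivatives.

**Theorem 2.** *Every wall of rank at least three is refined by a regular periodic triangulation $T$ with $T\ne-T$. Such a triangulation is not Delaunay and refines no other wall. Walls of rank four exist for every $n\ge4$.*

*Proof.* Let $T(Q)$ be a wall of rank at least three, and let $a$ be one of its forms $a_X$. We first find a linear form $\ell$ with

$$a(\ell)=0,\qquad b_X(\ell)\ne0\quad\text{for every circuit } X \text{ of } T(Q). \tag{11}$$

Consider one circuit. It has at least five points, so we may suppose that $k_+\ge3$. Normalize the $|c_x|$ to be probabilities on each of its two parts. Some point of the positive part has weight $\theta\le1/3$. Put $t=\sqrt{(1-\theta)/\theta}$ at that point and $t=-\sqrt{\theta/(1-\theta)}$ on the rest of the positive part. There $t$ has mean $0$, variance $1$ and third moment $(1-2\theta)/\sqrt{\theta(1-\theta)}>0$.

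On the negative part choose $t$ with mean $0$, variance $1$ and third moment at most $0$, changing its sign if necessary. Then

$$\sum c_xt_x=\sum c_xt_x^2=0<\sum c_xt_x^3 .$$

So $t$ is the restriction of an affine function, whose linear part is a zero of $a$ but not of $b_X$. In particular $a$ does not divide $b_X$.

The polynomial $a$ is irreducible, since its rank is at least three, and it changes sign. Every real polynomial vanishing on the real zeros of such a polynomial is divisible by it [Bochnak–Coste–Roy (1998, Theorem 4.5.1)]. Choose representatives of the finitely many translation classes of circuits. The product of their cubics $b_X$ is not divisible by $a$, and this gives (11).

Let $\psi$ be a function on $R$ with $\psi'''(t)=1/\cosh t$. Then $\psi''$ is bounded, and

$$|\psi^{(4)}(t+\tau)|\le \exp(|\tau|)\,\psi'''(t).$$

Put $r(x)=\psi(\varepsilon\ell(x))$. For a representative circuit $X$ and $v\in Z^n$, expand $\psi$ about $t=\varepsilon\ell(v)$. The terms of orders $0$, $1$ and $2$ cancel, leaving

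$$D_{X+v}\,r=\psi'''(t)\Big[\frac{\varepsilon^3}{6}\,b_X(\ell)+O(\varepsilon^4)\Big], \tag{12}$$

uniformly in $v$. Fix $\varepsilon>0$ so small that $D_Xr$ has the sign of $b_X(\ell)$ for every circuit of the wall.

The gradient of $r$ is Lipschitz, so Proposition 2 gives a regular triangulation $T=T(MQ+r)$. Criterion (10) is invariant under lattice translations, and hence $T$ is periodic. If $C$ is an $n$-dimensional cell of the wall that is not a simplex, and $E$ satisfies (10) in $C$, then $-E$ violates (10) in $-C$. Thus $T\ne-T$, and $T$ is not Delaunay.

Suppose that $T$ also refines a wall $T(Q')$. Both forms lie in $K(T)$, so their envelopes add. Therefore $T(Q+Q')$ refines $T(Q)$ and is refined by $T$. Since $Q'$ is a sum of squares, $D_XQ'$ vanishes either for all circuits of $T(Q)$ or for none. In the second case $T(Q+Q')$ would have no circuits, and so would equal $T$, which is impossible. Hence $Q'$ is affine on the vertex set of each cell of $T(Q)$. As $Q'\in K(T)$, its envelope is affine on each such cell, and $T(Q)$ refines $T(Q')$. By symmetry the two walls coincide.

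We turn to the existence of walls. For $n=4$, identify $Z^4$ with the lattice $\Lambda$ of $3\times3$ integer matrices with zero row and column sums, and take $Q(x)=\sum x_{ij}^2$. This is the classical form attached to the graph $K_{3,3}$. For an integer matrix $k$, the function

$$\sum(x_{ij}-k_{ij})(x_{ij}-k_{ij}-1)$$

differs from $Q$ by an affine function and is non-negative on $\Lambda$. It vanishes exactly at the lattice points of

$$C_k=\{x\in\operatorname{span}\Lambda\mid k_{ij}\le x_{ij}\le k_{ij}+1\}.$$

These transportation polytopes have integral vertices and cover the space. So they include all four-dimensional cells of $T(Q)$.

The vertices of $C_k$ correspond to the zero-one matrices $x-k$ with prescribed line sums. If $C_k$ has dimension four, each line sum is $1$ or $2$. When the total is $4$, the row and column sums are $(2,1,1)$ up to order. There are then five matrices, and the cell is a simplex. Total $5$ is complementary to this case. Totals $3$ and $6$ give translates of

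$$\{P_\pi\}\quad\text{and}\quad\{-P_\pi\}, \tag{13}$$

where $P_\pi$ runs through the six permutation matrices. Each of these sets is a circuit, its only relation being that the even and the odd permutation matrices have equal sums. The two have the same form $a_X$, so $T(Q)$ is a wall of rank four.

For $n>4$, consider the extensions of $Q$ to $R^4\times R^{n-4}$. They can be written as

$$Q'(x,x')=Q(x-Hx')+Q_1(x').$$

One of the circuits (13) is the set of minimizers over $Z^4$ of a function $Q(x-x_0)$, with minimum value $m$. If $Q_1(x')-m|x'|^2$ is positive definite, this circuit still spans a cell of $T(Q')$. The condition defines a non-empty open set of extensions. In that set choose $Q'$ so that $D_XQ'\ne0$ for each of the countably many circuits $X\subset Z^n$, except those for which $D_X$ vanishes on every extension.

If $X$ is a circuit of $T(Q')$, then $D_XQ'=0$. So $D_X$ vanishes on all extensions and on their differences, in particular on every product $x'_j\ell$. Each $x'_j$ thus lies in the radical of $a_X$, and is constant on $X$. On a layer where $x'$ is constant, $Q'$ differs from $Q$ by an affine function. Hence $X$ is a translate of a circuit of $T(Q)$, and $T(Q')$ is a wall of rank four. ∎

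**Corollary D.** *For every $n\ge4$ there is a maximal priced class that is not stable under $z\mapsto-z$. Up to equivalence, the number of maximal priced classes is at least the number of Delaunay triangulations plus the number of walls of rank at least three. For $n=4$ it is exactly four, and Alexeev's triangulation is regular.*

*Proof.* A periodic triangulation has no proper refinement. The first two statements therefore follow from Corollary A and Theorem 2.

By the computer-assisted enumeration of Dutour Sikirić–Garber (2020, Theorem 5.5), $Z^4$ has exactly four periodic triangulations up to equivalence: three Delaunay triangulations and Alexeev's. The one given by Theorem 2 must be the last. So all four are regular. Every periodic tiling is refined by a periodic triangulation, and Corollary A gives the count. ∎

For $n\ge5$ some periodic triangulations are not regular [Dutour Sikirić–Garber (2020, Theorem 7.4)]. Corollary A characterizes the maximal classes in those dimensions, but we do not have a list of them.

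## 5. Equilibrium prices

The states may be regarded as consumers of a public good $z$, with $\rho(s)$ as their personal prices. Theorem 1 says that a class always admits such prices exactly when its members agree on how to round. Every fractional plan $w$ must be implemented most cheaply by one and the same lottery $\mu_w$, whichever state occurs. The tiling specifies the integer plans used by the lottery, and $A$ specifies the accompanying adjustment of the divisible goods.

A quadratic cost compares lotteries with a given mean through their covariances alone. At a wall this comparison ends in a tie. Theorem 2 breaks the tie by skewness, and the following example shows why the states must then agree on which direction of skewness they prefer.

Let the decision be a $3\times3$ integer matrix with prescribed row and column sums, and let $f_0$ be linear. The matrix uses an amount $\ell(x)=2x_{23}+2x_{32}-x_{11}$ of a resource whose supply is $\tau(s)$. Take

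$$q(s,x)=M\sum_{i,j}\big(x_{ij}-m_{ij}(s)\big)^2+\alpha(s)\big(\ell(x)-\tau(s)\big)_+^2+\beta(s)\big(\tau(s)-\ell(x)\big)_+^2. \tag{14}$$

Here $m_{ij}$ and $\tau$ are real and square-summable, while $\alpha$ and $\beta$ are measurable with values in $[0,1]$.

**Proposition 3.** *There is a constant $M_1$ with the following property for all $M\ge M_1$. If $\alpha\ge\beta$ in every state, or $\alpha\le\beta$ in every state, then every optimal solution satisfies the Kuhn–Tucker conditions, whatever the distribution. Without this hypothesis the conditions can fail at every optimal solution, with only two states.*

*Proof.* A translation identifies the decisions with $\Lambda$. The form $\ell$ takes the values $3,0,0$ at the odd permutation matrices and $-1,2,2$ at the even ones. Give the former the coefficient $+1$ and the latter $-1$. If $\Delta$ is the unit forward difference, the values of $D_X(\psi\circ\ell)$ on the two kinds of circuit (13) are

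$$\Delta^3\psi(t-1)+\Delta^3\psi(t)\qquad\text{and}\qquad-\Delta^3\psi(t-3)-\Delta^3\psi(t-2), \tag{15}$$

where $t$ depends on the translate.

For $\psi'''=1/\cosh$ these have fixed strict signs. Proposition 2 then gives a regular periodic triangulation $T$ for large $M$. For $\psi(t)=\alpha(t-\tau)_+^2+\beta(\tau-t)_+^2$ with $\alpha\ge\beta$, the derivative $\psi'$ is convex and $2$-Lipschitz, so $\Delta^3\psi\ge0$. The last part of Proposition 2 puts every cost (14) in $K(T)$, for $M$ above a constant independent of the data. If $\alpha\le\beta$, reflection puts the costs in $K(-T)$. In both cases Theorem 1 applies.

For the last assertion, let all line sums be $1$, and take $m_{ij}=1/2$, $\tau=1$ and $f_0=-\frac32x_{11}$. Let $(\alpha,\beta)$ be $(1,0)$ or $(0,1)$ with equal probability. Up to a constant, the total cost is

$$M\sum x_{ij}(x_{ij}-1)+\tfrac12\big[(\ell(x)-1)^2-3x_{11}-1\big].$$

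This vanishes at the six permutation matrices. At any other decision the sum is at least $\max\{2,\,x_{11}(x_{11}-1)\}$, so the cost is positive when $M\ge2$. The optimal solutions are thus the six permutation matrices.

If one of them admitted a price, then all six would minimize $q(s,x)-x\cdot\rho(s)$ in each state, as in the proof of Proposition 1. This would give $D_Xq(s,\cdot)=0$. But in the first state $D_Xq(s,\cdot)=4-2=2$. ∎
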